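\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cP{\mathcal{P}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cV{\mathcal{V}}
\def\TV{\mathrm{TV}}
\def\dd{\,\mathrm{d}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ov{\overline}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Price of Independent Calls and of Positivity\\ in Inference from Generated Responses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

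\begin{abstract}
A conditional generator trained on $n$ regression pairs is often called repeatedly at one covariate value, and its $M$ outputs are then analyzed as if they were real replicates. We determine how much training data this requires. If the outputs come from about $M^r$ independent calls, the best total variation distance from a real sample tends to $0$ when $n\gg M^{e(r)}$ and to $1$ when $n\ll M^{e(r)}$, with no logarithmic gap. The exponent $e(r)$ is explicit for all $r\in[0,1]$, all dimensions, all H\"older indices of the covariate and the response, and both interior and boundary points. It is the usual regression exponent plus two penalties, one because calls cannot coordinate and one because a sample cannot carry negative weights. The exponent $e(0)$ is also the exact threshold for Student intervals for bounded transformations of the response. The main construction thins nearby responses with data-driven coins, and it passes the known nearest-neighbor ranges $M\ll n^{4/(d+4)}$ and $M\ll n^{2/(d+2)}$.

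\vspace{0.5cm}\noindent{\bf KEY WORDS}: Statistical inference, Conditional generative model, Le Cam deficiency, Nonparametric regression.
\end{abstract}

\section{Introduction}
Generative models suggest a simple route to inference in nonparametric regression. Let $(X_i,Y_i)_{i=1}^n$ be i.i.d.\ pairs in $\cX\times\cY=[0,1]^d\times[0,1]^q$, fix $x_0\in\cX$, and let $P_0$ be the law of $Y$ given $X=x_0$. The data contain no draw from $P_0$, but a trained generator supplies substitutes $\wh Y_1,\ldots,\wh Y_M$. For a function $\varphi$ on $\cY$, one forms
\begin{equation}\label{eq:student}
\wh T_\varphi=\sqrt M\,\wh S_\varphi^{-1}\Big(\frac1M\sum_{i=1}^M\varphi(\wh Y_i)-P_0\varphi\Big),
\end{equation}
where $\wh S_\varphi^2$ is the sample covariance of the $\varphi(\wh Y_i)$, and treats $\wh T_\varphi$ as standard normal. Jiao, Kang, Liu, Peng and Zuo \cite{JKLPZ} proposed this procedure with $\varphi(y)=y$ and a conditional diffusion model. Their normality theorem assumes $n\ge M^{(q+3)(d+q+4)}$.

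We ask for the true exchange rate between $n$ and $M$. How many generated responses can stand in for real replicates, whatever analysis is applied to them? And what is lost by drawing them through independent calls to a trained model, as a diffusion sampler does?

Suppose that the conditional density is $\alpha$-smooth in $x$ and $\beta$-smooth in $y$. Let $d_0$ be the number of coordinates of $x_0$ that equal $0$ or $1$, and put
\[
\sigma=\frac d\alpha,\qquad \zeta=\frac q\beta,\qquad
\theta=\frac{d_0}{\alpha\wedge1}+\frac{d-d_0}{\alpha\wedge2}\ \ge\ \sigma .
\]
If the $M$ responses come from about $M^r$ independent calls, the critical training size is $M^{e(r)}$, where
\begin{equation}\label{eq:exponent}
e(r)=\underbrace{1+\frac\sigma2}_{\text{regression}}
+\underbrace{\min\Big\{r,\frac\zeta4\Big\}}_{\text{independent calls}}
+\underbrace{\frac{(\theta-\sigma)\,(\zeta/2-1-r)_+}{1+\theta+\zeta}}_{\text{positivity}} .
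\end{equation}
The sampler of \cite{JKLPZ} has $r=1$. An unrestricted procedure has $r=0$.

\subsection{Main Contributions}
\begin{itemize}
\item We prove that \eqref{eq:exponent} is the sharp threshold in total variation for every $r\in[0,1]$ (Theorem \ref{th:main}). The lower bound holds for every architecture and training method. The upper bound needs neither knowledge nor smoothness of the covariate density.
\item We prove that $e(0)$ is the sharp threshold for asymptotic normality of \eqref{eq:student} over bounded $\varphi$, even with one response per call (Theorem \ref{th:student}). With less data, every generator has a Student interval whose coverage tends to zero.
\item We give a thinning algorithm that removes high-order localization bias from a sample while keeping its members asymptotically independent (Algorithm \ref{alg}).
\end{itemize}

\subsection{Related Work}
\noindent\textbf{Conditional generators:}
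Rates for estimating conditional laws by diffusion models appear in \cite{JKLPZ,Fu,CJKS}, and \cite{WZZL} studies when distributional accuracy carries over to a downstream regression coefficient. Estimating the conditional density at the usual rate $n^{-1/(2+\sigma+\zeta)}$ (see \cite{Efr}) and tensorizing the Hellinger distance gives the sufficient exponent $1+(\sigma+\zeta)/2$. This is always strictly larger than $e(r)$.

\noindent\textbf{Induced order statistics:}
The closest work approximates $P_0^{\otimes M}$ by the responses of the $M$ nearest neighbors of $x_0$. Falk, H\"usler and Reiss \cite[Theorem 3.5.2]{FHR} obtain the range $M=o(n^{4/(d+4)})$ at smooth interior points. Bugni, Canay and Kim \cite{BCK} obtain $M=o(n^{2/(d+2)})$ under quadratic mean differentiability, boundary points included, and show that the underlying local rate is sharp at the boundary. These results concern one procedure and need no smoothness in $y$. We optimize over all procedures on a H\"older class.

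\noindent\textbf{Sample amplification:}
Our criterion is a Le Cam deficiency \cite{LeCam} with a restriction on the randomization. Axelrod et al.\ \cite{AGSV,AGHSV} use this deficiency to study the enlargement of an i.i.d.\ sample, and show that it can be a square root of the dimension easier than learning. The term $\zeta/4$ has the same origin. Our analysis of independent calls builds on birthday bounds \cite{DF} and collision tests \cite{GR}, which \cite{AZ} applied to generative models.

\noindent\textbf{Nonnegative weights and random coins:}
It is classical that nonnegative kernels have order at most two \cite{Tsy}. Nonnegative weights that balance the covariates were used in \cite{HWY}. Tossing a coin with an unknown probability without estimating that probability is the idea of Bernoulli factories \cite{KO}, and correcting a pilot to first order is standard in semiparametric statistics \cite{DML}. To our knowledge, the threshold \eqref{eq:exponent} and the algorithm that attains it have not appeared before.

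\subsection{Notations and Paper Organization}
We write $p(x,y)$ for the conditional density, and $G$ and $g$ for the law and density of $X$. Positive constants $c,C$ depend only on the fixed parameters of the problem. Limits are taken as $M\to\infty$. We say that $S=O_P(S')$ \emph{on} an event $E$ if $\lim_{A\to\infty}\limsup_M\Pr(E,|S|>AS')=0$. After a translation and reflections, $x_0=0$ and, for small $t$,
\[
\cX_t:=\cX\cap[-t,t]^d=[0,t]^{d_0}\times[-t,t]^{d-d_0}.
\]
For $a\in(0,1)$, let $\cC_a$ be the partition of $\cY$ into dyadic cubes, called cells, with side in $(a^{1/\beta}/2,a^{1/\beta}]$. Thus $|\cC_a|\asymp a^{-\zeta}$. Put $\ell=\lceil\alpha\vee\beta\rceil$, and let $\cV$ be the space of polynomials of degree at most $\ell$ in $x$ and at most $\ell$ in $y$.

Section \ref{sec:pre} collects known tools, and Section \ref{sec:set} defines the problem and the generators. Section \ref{sec:th} states the results, and Section \ref{sec:sk} outlines their proofs. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes. Full proofs are in the Appendix.

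\section{Preliminaries}\label{sec:pre}
\begin{definition}[H\"older Norm]
Let $k=\lceil\alpha\rceil-1$. The norm $\|f\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives of orders $0,\ldots,k$ and the $(\alpha-k)$-H\"older constants of the derivatives of order $k$.
\end{definition}

\begin{definition}[Distances]
We set $\TV(P,P')=\sup_A|P(A)-P'(A)|$ and $\mathrm{Hel}^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. Then $\TV\le\mathrm{Hel}$, and $\mathrm{Hel}^2$ is subadditive over products.
\end{definition}

\begin{lemma}[Known Inequalities]\label{lem:known}
\leavevmode
\begin{itemize}
\item[(a)] \cite{Reiss} The laws of Poisson processes with integrable intensities $f,f'$ satisfy $\mathrm{Hel}^2\le\int(\sqrt f-\sqrt{f'})^2$.
\item[(b)] \cite{Bou} Let $V_1,\ldots,V_B$ be i.i.d.\ vectors with $\|V_1\|\le1$ and $\E\ip{V_1}{w}^2\le s^2$ for all unit $w$. With probability at least $1-e^{-x}$, $\|\sum_i(V_i-\E V_i)\|\le2\sqrt B+C(s\sqrt{Bx}+x)$, where $C$ is absolute.
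\item[(c)] \cite{LV} A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$.
\end{itemize}
\end{lemma}

\section{Problem Setting}\label{sec:set}
\noindent\textbf{Generators:}
Let $M=RB$. A generator with batch size $B$ maps the training data and an independent random seed to a probability measure on $\cY^B$. Its output $(\wh Y_1,\ldots,\wh Y_M)$ consists of $R$ conditionally independent draws, or \emph{calls}, from that measure. Running a trained diffusion model $M$ times is the case $B=1$. Every randomized procedure is a generator with $R=1$. For a class $\cP$ of laws of $(X,Y)$, define
\[
\Delta(n,R,B)=\inf_{\text{generators}}\ \sup_{P\in\cP}\ \TV\big(\mathrm{Law}(\wh Y_1,\ldots,\wh Y_M),\,P_0^{\otimes M}\big).
\]
The law includes the randomness of the training data, as coverage probabilities do. If the distance tends to zero, all tests and confidence sets designed for real replicates keep their error probabilities up to $o(1)$.

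\medskip\noindent\textbf{Local Polynomials:}
Take a subsample of size $n'\in[n/4,n]$ with empirical covariate law $\wh G$. Given $a$, put $t=a^{1/\alpha}$. Let $U(x)$ list the monomials of degree at most $\ell$. Let $\Pi_a(y,y')$ be the kernel of the $L^2(\cY)$ projection onto functions that are polynomials of degree at most $\ell$ on each cell of $\cC_a$. With $\Gamma=\int_{\cX_t}U(x/t)U(x/t)^\top\dd\wh G$, define
\[
w_i(x)=\frac{1}{n'}U(x/t)^\top\Gamma^{-1}U(X_i/t)\mathbf 1\{X_i\in\cX_t\},\qquad
\wh p_a(x,y)=\sum_iw_i(x)\Pi_a(y,Y_i).
\]
The function $\wh p_a(0,\cdot)$ integrates to one. The \emph{smooth generator} draws independently from it when it is defined and nonnegative, and from the uniform law otherwise.

\medskip\noindent\textbf{Candidates:}
Our second generator starts from real responses. Given $a,\rho\in(0,1)$, put
\[
H=a^{1/\alpha},\qquad h_1=H\rho^{1/(\alpha\wedge1)},\qquad h_2=H\rho^{1/(\alpha\wedge2)}.
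\]
The signs of the last $d-d_0$ coordinates divide $[0,h_1]^{d_0}\times[-h_2,h_2]^{d-d_0}$ into $2^{d-d_0}$ boxes, each of volume $a^\sigma\rho^\theta$. A \emph{group} consists of one pair $(X_k,Y_k)$ from each box. There are convex weights $c_k$, depending only on the covariates, such that the last $d-d_0$ coordinates of $\sum_kc_kX_k$ vanish. Indeed, no linear form is positive at a point of every orthant. The group's \emph{candidate} $W$ equals $Y_k$ with probability $c_k$. For $y\in\cY$, write
\[
Tf=\sum_kc_kf(X_k,y),\qquad Df=Tf-f(0,y).
\]
Given the covariates, $W$ has density $Tp$ at $y$. Accepting $W=y$ with probability $\pi^*=p(0,y)/(2Tp)$ would therefore give an exact draw from $P_0$ half of the time.

\medskip\noindent\textbf{Coins:}
We do not estimate $\pi^*$ accurately. We construct a random number in $[0,1]$ whose mean is very close to $\pi^*$. For a pilot estimate $\wt p$, put
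\[
\wt\pi=\frac{\wt p(0,y)}{2T\wt p},\qquad
\Lambda f=\frac{f(0,y)\,D\wt p-\wt p(0,y)\,Df}{2(T\wt p)^2}.
\]
Direct calculation gives
\begin{equation}\label{eq:identity}
\Lambda\wt p=0,\qquad \pi^*-\wt\pi=\frac{T\wt p}{Tp}\,\Lambda p .
\end{equation}
Algorithm \ref{alg} estimates the linear functional $\Lambda p$ from at most one observation, which no other candidate uses. The noise of that estimate disappears into the coin toss.

\begin{algorithm}[H]
\caption{Thinning with Private Observations}\label{alg}
\begin{enumerate}\itemsep0pt
\item \textbf{Input:} $a,\rho$ and a large constant $A_0$. Take disjoint subsamples $\cD_1,\cD_2,\cD_3$ of size $n'=\lfloor n/3\rfloor$. Put $N=\lfloor n'a^\sigma\rho^\theta/(2L)\rfloor$, with $L$ as in Section \ref{sec:th}, and
\[
K=|\cC_a|,\quad\kappa=\lceil N/K\rceil,\quad J=\lceil2\log n\rceil,\quad\lambda=A_0\rho,\quad H_j=Hj^{2/d},\quad\nu_j=\lambda K/H_j^d.
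\]
\item \textbf{Candidates:} Using only covariates, form $N$ disjoint groups from $\cD_1$. Draw their candidates $W_1,\ldots,W_N$.
\item \textbf{Pilot:} From $\cD_2$, compute $\wh G$ and $\wt p=\wh p_{\sqrt a}$.
\item \textbf{Layers:} For $l=1,\ldots,\kappa J$, let layer $l$ consist of an independent $\mathrm{Poisson}(\nu_{\lceil l/\kappa\rceil})$ number of fresh pairs from $\cD_3$.
\item \textbf{Coins:} Suppose that $y=W_i$ is the $l$th candidate in its cell $\mathsf C\in\cC_a$. Put $j=j_i=\lceil l/\kappa\rceil$ and $Q=\cX_{H_j}\times\mathsf C$. Define $F\in\cV$ and $\wt\mu$ by
\[
\nu_j\int_QFf\dd\wh G\dd y=\Lambda f\quad(f\in\cV),\qquad\wt\mu=\nu_j\int_Q\wt p\dd\wh G\dd y .
\]
If layer $l$ has exactly one point $z$ in $Q$, accept $W_i$ with probability $\wt\pi+e^{\wt\mu}F(z)$. Otherwise accept it with probability $\wt\pi$.
\item \textbf{Output:} $\wt W_i=W_i$ if $W_i$ is accepted. Set $\wt W_i=\varnothing$ if it is rejected or if a step needed for it cannot be carried out.
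\end{enumerate}
\end{algorithm}

\noindent\textbf{Answering Calls:}
Divide $\wt W_1,\ldots,\wt W_N$ into $\lfloor N/(2B)\rfloor$ blocks of length $2B$. A block is \emph{usable} if it contains at least $B$ accepted values. The \emph{pool generator} answers a call with the first $B$ accepted values of a uniformly chosen usable block. It answers arbitrarily if there is none.

\section{Theoretical Analysis}\label{sec:th}
Fix $\alpha,\beta>0$ and $L>1$. Let $\cP$ consist of the laws that satisfy the next two assumptions.

\begin{assumption}[Bounded Densities]\label{as:b}
Both $g$ and $p$ take values in $[1/L,L]$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:s}
For all $x$ and $y$, $\|p(\cdot,y)\|_{C^\alpha}\le L$ and $\|p(x,\cdot)\|_{C^\beta}\le L$.
\end{assumption}
\begin{remark}
This standard class differs from that of \cite{JKLPZ}, whose densities vanish on the boundary of $\cY$ and whose condition in $x$ is placed on the score. The case $\alpha=\beta=1$ is the nearest analogue.
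\end{remark}

\begin{theorem}[Sharp Threshold]\label{th:main}
Fix $r\in[0,1]$, and let $M=RB\to\infty$ with $R\asymp M^r$.
\begin{itemize}
\item[(i)] If $n/M^{e(r)}\to\infty$, then $\Delta(n,R,B)\to0$. The smooth generator achieves this when $\zeta<4r$, and the pool generator achieves it when $\zeta\ge4r$.
\item[(ii)] If $n/M^{e(r)}\to0$, then $\Delta(n,R,B)\to1$.
\end{itemize}
\end{theorem}

\begin{remark}
We always have $e(1)>e(0)$, so training a model and then sampling from it independently always loses a power of $n$. For $r=0$, the positivity term is present exactly when $\beta<q/2$ and, in addition, $\alpha>2$ at an interior point or $\alpha>1$ at a boundary point. At an interior point with $\alpha=\beta$, the regression exponent is thus attainable for $\alpha\le2$ and for $\alpha\ge q/2$, but not for $2<\alpha<q/2$.
\end{remark}

\begin{remark}
We have $e(0)\le1+\theta/2$, with strict inequality when $\theta>\sigma$. Hence $e(0)$ is below the exponent $1+d/2$ of \cite{BCK} whenever $\alpha>1$. At interior points it is below the exponent $1+d/4$ of \cite{FHR} whenever $\alpha>2$. Both statements hold for every $\beta>0$.
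\end{remark}

\begin{theorem}[Asymptotic Normality]\label{th:student}
Let $M\to\infty$.
\begin{itemize}
\item[(i)] If $n/M^{e(0)}\to\infty$, some generator with $B=1$ has the following property. For every fixed $k$ and every sequence of laws $P\in\cP$ and measurable $\varphi:\cY\to[-1,1]^k$ whose $P_0$-covariances have eigenvalues bounded away from zero, $\wh T_\varphi$ converges weakly to $\mathcal N(0,\mathbf I_k)$. This includes $\varphi(y)=y$.
\item[(ii)] Let $n/M^{e(0)}\to0$ and fix $A>0$. For every sequence of generators, there are sequences of laws $P\in\cP$ and smooth $\varphi:\cY\to[-1,1]$, with $\mathrm{Var}_{P_0}\varphi\ge c$, such that
\[
\Pr\Big(\Big|\frac1M\sum_i\varphi(\wh Y_i)-P_0\varphi\Big|\le\frac A{\sqrt M}\Big)\to0 .
\]
Since $\wh S_\varphi^2\le2$, the Student interval of any fixed level has worst-case coverage tending to zero.
\end{itemize}
\end{theorem}

\begin{remark}
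For $|\varphi|\le1$, the function $x\mapsto\E[\varphi(Y)\mid X=x]$ has $C^\alpha$ norm at most $L$. The signed estimator $\sum_iw_i(0)\varphi(Y_i)$ therefore attains the rate $n^{-1/(2+\sigma)}$ for each such $\varphi$, with weights and constants that do not depend on $\varphi$. When the positivity term is present, part (ii) shows that no generator matches this rate. The bad function depends on $n$, and part (ii) makes no claim about $\varphi(y)=y$ itself.
\end{remark}

\section{Proof Sketch}\label{sec:sk}
Put $m=1+r$. A pool needs about $MR\asymp M^m$ members so that two calls rarely select the same block. Algorithm \ref{alg} has about $na^\sigma\rho^\theta$ candidates and leaves a bias $a\rho$. Its coins require $\rho\lesssim na^{\sigma+\zeta}$, which is the expected number of observations in $\cX_H$ per cell. Balancing these requirements gives
\[
\rho_*=M^{-(\zeta/2-m)_+/(1+\theta+\zeta)},\qquad a_*=M^{-1/2}/\rho_*,\qquad n_*=M^ma_*^{-\sigma}\rho_*^{-\theta}.
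\]
\begin{lemma}[Critical Scales]\label{lem:scales}
We have $a_*\le M^{-c}$, and $n_*=M^{e(r)}$ if $\zeta\ge4r$. Moreover,
\[
n_*a_*^{\sigma+\zeta}\ge\rho_*,\qquad n_*a_*^{(2+\sigma+\zeta)/2}\ge a_*^{-\sigma/2}.
\]
If $\zeta>2m$, the first inequality is an equality and $M^ma_*^\zeta=\rho_*^{1+\theta}\le M^{-c}$.
\end{lemma}

\subsection{Upper Bounds}
The following two results hold uniformly over $\cP$.

\begin{theorem}[Smooth Generator]\label{th:smooth}
Suppose that $Ma^2\to0$, $Ma^{-\zeta/2}=o(na^\sigma)$ and $na^{\sigma+\zeta}\ge n^c$. Then the law of $M$ draws from the smooth generator is within $o(1)$ of $P_0^{\otimes M}$ in total variation.
\end{theorem}

\begin{theorem}[Thinning]\label{th:thin}
Suppose that $a\le n^{-c}$, $\rho\to0$, $N\ge n^c$, $\rho=o(na^{\sigma+\zeta})$ and $na^{(2+\sigma+\zeta)/2}\ge n^c$. Then, uniformly over $I\subset\{1,\ldots,N\}$,
\[
\TV\Big(\mathrm{Law}\big((\wt W_i)_{i\in I}\big),\ \big(\tfrac12P_0+\tfrac12\delta_\varnothing\big)^{\otimes I}\Big)
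\le C\rho\sqrt{|I|\Big(a^2+\frac1{na^\sigma}\Big)}+o(1).
\]
\end{theorem}

\subsection{Lower Bounds}\label{sec:low}
Let $\omega=M^{e(r)}/n\to\infty$. A generator may ignore extra data, so we can assume $\omega\le\log M$. Put
\[
\omega_1=\omega^{1/(2\sigma+2\zeta)},\qquad a=\omega_1a_*,\qquad\rho=\rho_*,\qquad H=a^{1/\alpha},\qquad K=|\cC_a|\ge M^c .
\]
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$ with $\chi(0)=1$. For a small constant $c_0$, define
\[
u(x)=c_0\,a\,\chi(x/H)\Big(\rho-\sum_{j\le d_0}(x_j/H)^{\alpha\wedge1}-\sum_{j>d_0}|x_j/H|^{\alpha\wedge2}\Big).
\]
When $\rho$ is small, $u$ has a low positive peak at the target and is negative on a much larger region.

Fix a smooth nonzero $\psi:\mathbb R^q\to[0,1]$ supported in $(0,1)^q$, and let $\psi_1,\ldots,\psi_K$ be its copies of the same height on the cells of $\cC_a$. Put $V(y)=(\psi_k(y))_{k\le K}$ and $v=\int V\dd y$. For independent uniform signs $\eps=(\eps_k)_{k\le K}$, take
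\begin{equation}\label{eq:prior}
g=1,\qquad p(x,y)=1+u(x)\ip{V(y)-v}{\eps}.
\end{equation}
In the \emph{Poisson model}, the data form a Poisson process with intensity $2n(1+u(x)\ip{V(y)}{\eps})$. The generator receives $n$ of its points, chosen at random, or a fixed data set if there are too few. The target $P_0$ is still defined by \eqref{eq:prior}.

\begin{lemma}[Reduction]\label{lem:red}
The laws \eqref{eq:prior} belong to $\cP$. Passing to the Poisson model changes the joint law of $\eps$ and the output by $o(1)$ in total variation.
\end{lemma}

Let $\ov Z=M^{-1}\sum_iV(\wh Y_i)$ and $\tau^2=M^{-m}+M^{-1}K^{-1/2}$. Consider two properties:
\begin{itemize}
\item[(P1)] $\|\ov Z-v\|=O_P(M^{-1/2})$ and $\ip{\ov Z-P_0V}{\eps}=O_P(M^{-1/2})$.
\item[(P2)] $\ip{\ov Z-v}{\xi}=O_P(\tau\|\xi\|)$ for every sequence of vectors $\xi$ determined by $\eps$ and the data.
\end{itemize}
The first says that the output correlates with $\eps$ as a real sample would. The second limits how strongly the output can follow the data. The two are incompatible, and independent calls that resemble a real sample must have both.

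\begin{lemma}[Positivity]\label{lem:pos}
In the Poisson model, if (P1) and (P2) hold on events $E$, then $\Pr(E)\to0$.
\end{lemma}

\begin{lemma}[Independent Calls]\label{lem:calls}
Let $r>0$. There are sets $E_A\subset\cY^M$, depending on $\eps$, with
$\lim_{A\to\infty}\liminf_M\min_\eps P_0^{\otimes M}(E_A)=1$ and the following property. For fixed $A$ and any generator in the Poisson model, (P1) and (P2) hold on the event that the output lies in $E_A$.
\end{lemma}

\section{Numerical Examples}\label{sec:ex}
Table \ref{tab} evaluates the exponents exactly; no simulation is involved. The first row is the Lipschitz case with $d=q=1$, where the exponent in \cite{JKLPZ} is $24$. The second row describes one side of a regression discontinuity design with a twice differentiable conditional density. There, thinning gives $o(n^{4/5})$ valid replicates, against $o(n^{2/3})$ for nearest neighbors. The positivity term is present in the last two rows.

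\begin{table}[H]
\centering
\caption{Exponents $e$ in the requirement $n\gg M^e$. The nearest-neighbor values are those of \cite{BCK,FHR}, under their respective assumptions.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$(d,q,d_0,\alpha,\beta)$&$e(0)$&$e(1)$&Nearest neighbors&Density estimation\\
\midrule
$(1,1,0,1,1)$&$3/2$&$7/4$&$3/2$&$2$\\
$(1,1,1,2,2)$&$5/4$&$11/8$&$3/2$&$3/2$\\
$(1,3,1,2,1)$&$13/10$&$2$&$3/2$&$11/4$\\
$(4,6,0,4,1)$&$31/18$&$47/18$&$2$&$9/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We have determined how much regression data is needed to generate $M$ valid replicates at one covariate value, and how the answer depends on the number of independent calls. The lower bounds apply to all conditional diffusion models. The upper bounds use purpose-built generators that know $\alpha$, $\beta$ and $L$, and we do not know whether a network trained by score matching attains $e(1)$. The pool generator returns training responses, so it would also be useful to find the thresholds when copying is forbidden.

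\section*{Appendix}
Section \ref{app:lp} treats local polynomials and the smooth generator. Section \ref{app:thin} analyzes Algorithm \ref{alg}, and Section \ref{app:low} proves the lower-bound lemmas. Section \ref{app:main} completes the proofs of the main results.

\appendix
\section{Local Polynomials}\label{app:lp}
We repeatedly use the equivalence of norms on polynomials of bounded degree, after rescaling a box to unit size. Let $Q=\cX_t\times\mathsf C$ with $\mathsf C\in\cC_a$, and let $\|\cdot\|_Q$ be the supremum norm on $Q$. The Lebesgue $L^2$ projections $\Pi_x,\Pi_y$ onto polynomials of degree at most $\ell$ in each variable are bounded in this norm. Since $p-\Pi_x\Pi_yp=(p-\Pi_xp)+\Pi_x(p-\Pi_yp)$, Taylor's theorem gives
\begin{equation}\label{eq:approx}
\min_{f\in\cV}\|p-f\|_Q\le C(t^\alpha+a).
\end{equation}
Define the design error
\[
\gamma(t)=\max_{|\iota|\le2\ell}\ t^{-d}\Big|\int_{\cX_t}(x/t)^\iota\dd(\wh G-G)\Big|.
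\]
A variance calculation and Bernstein's inequality give, for any fixed $c_1>0$,
\begin{equation}\label{eq:gamma}
\E\gamma(t)^2\le\frac C{nt^d},\qquad\Pr(\gamma(t)>c_1)\le Ce^{-cnt^d}.
\end{equation}
Every polynomial $f$ of degree at most $2\ell$ in $x$ satisfies
\begin{equation}\label{eq:design}
\Big|\int_Qf\dd(\wh G-G)\dd y\Big|\le C\gamma(t)\,t^d|\mathsf C|\,\|f\|_Q .
\end{equation}
Choose $c_1$ small. By Assumption \ref{as:b}, on $\{\gamma(t)\le c_1\}$ the eigenvalues of $t^{-d}\Gamma$ lie in $[c,C]$, and
\begin{equation}\label{eq:gram}
\int_Qf^2\dd\wh G\dd y\ge c\,t^d|\mathsf C|\,\|f\|_Q^2\qquad(f\in\cV).
\end{equation}

\begin{lemma}\label{lem:lp}
Let $t=a^{1/\alpha}$, and condition on covariates with $\gamma(t)\le c_1$. Put $\ov p_a=\E\wh p_a$. On $\cX_t\times\cY$,
\[
|w_i|\le\frac C{na^\sigma},\qquad\sum_i|w_i|\le C,\qquad|\ov p_a-p|\le Ca,\qquad\mathrm{Var}\,\wh p_a\le\frac C{na^{\sigma+\zeta}}.
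\]
For $0<s\le1$, we have $\Pr(\sup|\wh p_a-\ov p_a|>s)\le Ca^{-\zeta}\exp(-cna^{\sigma+\zeta}s^2)$.
\end{lemma}
\begin{proof}
The bounds on the weights follow from the eigenvalue bounds and $\wh G(\cX_t)\le Ct^d$. On each $Q$, the linear map $p\mapsto\ov p_a$ is bounded in supremum norm and fixes $\cV$, so \eqref{eq:approx} bounds the bias. We have $|\Pi_a|\le Ca^{-\zeta}$ and $\int\Pi_a(y,y')^2\dd y'\le Ca^{-\zeta}$. Thus each summand of $\wh p_a$, and also the sum of their variances, is at most $C/(na^{\sigma+\zeta})$ in absolute value. On each $Q$, the supremum of the polynomial $|\wh p_a-\ov p_a|$ is at most $C$ times its maximum over a grid of bounded size. Bernstein's inequality and a union bound finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
Write $N_0=na^\sigma$ and $K=|\cC_a|$, so that $M\sqrt K/N_0\to0$. Condition on covariates with $\gamma(a^{1/\alpha})\le c_1$, an event of probability $1-o(1)$. Put $\wh p=\wh p_a(0,\cdot)$, $\ov p=\ov p_a(0,\cdot)$ and $\delta=\wh p-\ov p$. For large $M$, $\ov p\ge1/(2L)$ is a probability density, and $\TV(\ov p^{\otimes M},P_0^{\otimes M})\le C\sqrt Ma\to0$.

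Since $\E\|\delta\|_2^2\le CK/N_0=o(\sqrt K/M)$, Lemma \ref{lem:lp} shows that
\[
E=\{\|\delta\|_\infty\le1/(2L),\ \|\delta\|_2^2\le\sqrt K/M\}
\]
has probability $1-o(1)$. On $E$ the generator uses $\wh p$. Let $f=\E[\mathbf 1_E\,\wh p^{\otimes M}]$, and let primes denote a conditionally independent copy. As $\int\delta=0$,
\[
\int\frac{f^2}{\ov p^{\otimes M}}
=\E\Big[\mathbf 1_E\mathbf 1_{E'}\Big(1+\int\frac{\delta\delta'}{\ov p}\Big)^M\Big]
\le\E\Big[\mathbf 1_{E'}\exp\Big(M\int\frac{\delta\delta'}{\ov p}\Big)\Big].
\]
The inequality holds because the base of the power is nonnegative on $E\cap E'$.

Fix $\delta'$ in $E'$, and put $\xi_i=\int\Pi_a(y,Y_i)\delta'(y)/\ov p(y)\dd y$. Then $|\xi_i|\le C$ and $\E\xi_i^2\le C\|\delta'\|_2^2$. The exponent equals $\sum_iMw_i(0)(\xi_i-\E\xi_i)$. Its terms are independent, centered and bounded by $CM/N_0\le C$. The expectation is therefore at most
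\[
\exp\big(CM^2\|\delta'\|_2^2/N_0\big)\le\exp\big(CM\sqrt K/N_0\big)=1+o(1).
\]
Since $\int f=1-o(1)$, we get $\int(f-\ov p^{\otimes M})^2/\ov p^{\otimes M}\to0$, and hence $\|f-\ov p^{\otimes M}\|_1\to0$. The output law differs from $f$ by a measure of mass $o(1)$.
\end{proof}

\section{Thinning}\label{app:thin}
\begin{proof}[Proof of Theorem \ref{th:thin}]
Put $\eta=\sqrt a$.

\medskip\noindent\textbf{Supply of data.}
Each candidate box has expected count at least $2N$ in $\cD_1$. The $N$ groups therefore exist with probability $1-o(1)$. We condition on covariates of $\cD_1$ for which they do. The expected total size of the layers is
\[
\kappa\sum_{j\le J}\nu_j\le C\rho(K+N)a^{-\sigma}\le C\big(\rho a^{-\sigma-\zeta}+n\rho^{1+\theta}\big)=o(n).
\]
At a cost $o(1)$ in total variation, we may thus assume that $\cD_3$ is unlimited. The layers are then independent Poisson processes with intensities $\nu_jgp$.

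The candidates are independent and have densities at most $L$. If $W_i$ is the $l_i$th candidate in its cell, conditioning on $W_i$ gives
\[
\E e^{(l_i-1)/\kappa}\le\exp\big(NLK^{-1}(e^{1/\kappa}-1)\big)\le e^{2L}.
\]
Hence $\E e^{j_i}\le e^{2L+1}$. Let $\Omega$ be the event that $\max_ij_i\le J$, that $\gamma(H_j)\le c_1$ for all $j\le J$, and that $\wt p$ is defined and $|\wt p-p|\le C\eta$ on $\cX_{\eta^{1/\alpha}}\times\cY$. We have $nH^d\ge N\ge n^c$ and $n\eta^{2+\sigma+\zeta}\ge n^c$. A union bound, \eqref{eq:gamma} and Lemma \ref{lem:lp} give $\Pr(\Omega)\to1$.

\medskip\noindent\textbf{The coins are well defined.}
Work on $\Omega$, fix a candidate $y=W_i$, and put $t=H_{j_i}$ and $\nu=\nu_{j_i}$. Then $\nu t^d|\mathsf C|=\lambda\to0$, and $a\le t^\alpha\le aJ^{2\alpha/d}\le\eta$ for large $n$. The partitions are nested, so $\wt p$ agrees on $Q$ with an element of $\cV$. It is bounded above and away from zero there.

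The covariates of the group satisfy $\|\sum_kc_kX_k\|\le Ch_1$ and $\|X_k\|\le Ch_2$. Taylor's theorem and norm equivalence give, for $f\in\cV$,
\begin{equation}\label{eq:D}
|Df|\le C\Big(\frac{h_1}t+\frac{h_2^2}{t^2}\Big)\|f\|_Q\le C\rho\|f\|_Q,
\qquad\text{and hence}\qquad|\Lambda f|\le C\rho\|f\|_Q .
\end{equation}
By \eqref{eq:gram}, the polynomial $F$ exists and $c\lambda\|F\|_Q^2\le\Lambda F\le C\rho\|F\|_Q$. Thus
\begin{equation}\label{eq:F}
\|F\|_Q\le C\rho/\lambda=C/A_0,
\end{equation}
where $C$ does not depend on $A_0$. Choose $A_0$ so that this is at most $1/10$. Since $\wt\pi=\frac12+O(\rho)$ and $\wt\mu=O(\lambda)$, all acceptance probabilities lie in $[1/4,3/4]$ for large $n$. So does $\pi^*$, by the continuity of $p$ in $x$.

\medskip\noindent\textbf{The coins have nearly the right mean.}
By \eqref{eq:approx}, choose $f_*\in\cV$ with $\|p-f_*\|_Q\le Ct^\alpha$. Let $f_y$ be the Taylor polynomial of $p(\cdot,y)$ at $0$ of degree $\lceil\alpha\rceil-1$. Then $|D(p-f_y)|\le Ch_2^\alpha\le C\rho a$. The polynomial $f_y-f_*(\cdot,y)$ is bounded by $Ct^\alpha$ on $\cX_t$, so \eqref{eq:D} applies to it. It follows that $|D(p-f_*)|\le C\rho t^\alpha$. Using also $|D\wt p|\le C\rho$ and $\Lambda\wt p=0$, we get
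\[
|\Lambda(p-f_*)|\le C\rho t^\alpha,\qquad|\Lambda f_*|=|\Lambda(f_*-\wt p)|\le C\rho\eta .
\]
Since $T\wt p/Tp=1+O(\eta)$ and $\eta^2\le t^\alpha$, identity \eqref{eq:identity} yields
\begin{equation}\label{eq:ideal}
\pi^*-\wt\pi=\Lambda f_*+O(\rho t^\alpha).
\end{equation}

Let $\pi$ be the acceptance probability averaged over the layer, and let $\mu=\nu\int_Qp\dd G\dd y$. The probability that the layer has exactly one point in $Q$, located in $\mathrm dz$, is $e^{-\mu}\nu gp\dd z$. Therefore
\[
\pi-\wt\pi=e^{\wt\mu-\mu}\,\nu\int_QFp\dd G\dd y .
\]
Replace $p$ by $f_*$, and then $G$ by $\wh G$. By \eqref{eq:design}, \eqref{eq:F} and the definition of $F$,
\[
\nu\int_QFp\dd G\dd y=\Lambda f_*+O\big(\rho t^\alpha+\rho\gamma(t)\big).
\]
Similarly, $|\wt\mu-\mu|\le C\lambda(\eta+\gamma(t))$. Combining these bounds with $|\Lambda f_*|\le C\rho\eta$ and \eqref{eq:ideal} gives
\[
|\pi-\pi^*|\le C\rho\big(t^\alpha+\gamma(t)\big).
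\]
Now $t^\alpha=aj_i^{2\alpha/d}$, and $j_i$ has a bounded exponential moment and is independent of $\cD_2$. Restoring the index $i$ and using \eqref{eq:gamma},
\begin{equation}\label{eq:mse}
\E\big[\mathbf 1_\Omega(\pi_i-\pi_i^*)^2\big]\le C\rho^2\Big(a^2+\frac1{na^\sigma}\Big).
\end{equation}

\medskip\noindent\textbf{The coins are independent.}
Candidates in the same cell use different layers, and candidates in different cells use disjoint sets $Q$. Given $\cD_1$, $\cD_2$ and the candidates, the decisions on $\Omega$ are therefore independent $\mathrm{Bernoulli}(\pi_i)$ variables. Replacing those in $I$ by independent $\mathrm{Bernoulli}(\pi_i^*)$ variables costs at most $C(\sum_{i\in I}(\pi_i-\pi_i^*)^2)^{1/2}$ in conditional total variation. With the coins $\pi_i^*$, the outputs are i.i.d.\ with law $\frac12P_0+\frac12\delta_\varnothing$ given the covariates of $\cD_1$. Averaging and applying \eqref{eq:mse} completes the proof.
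\end{proof}

\section{Lower Bounds}\label{app:low}
We use the notation of Section \ref{sec:low}. The set $\{u>0\}$ has volume at most $Ca^\sigma\rho^\theta$, and $u\le u(0)$. Hence
\begin{equation}\label{eq:u}
u(0)=c_0a\rho=\frac{c_0\omega_1}{\sqrt M},\qquad
\int|u|^j\le Ca^{j+\sigma}\ \ (j=1,2),\qquad
\int u_+^2\le Cu(0)^2a^\sigma\rho^\theta .
\end{equation}
Also $\|v\|\le K^{-1/2}$, and each entry of $P_0V-v$ is at most $2u(0)/K$ in absolute value. Since $\omega_1$ is at most a power of $\log M$,
\begin{equation}\label{eq:shift}
\|P_0V-v\|^2=o\Big(\frac1{M\sqrt K}\Big),\qquad
\ip{P_0V-v}{\eps}=u(0)\Big(\int\psi^2-\ip v\eps^2\Big)\ge c\,u(0).
\end{equation}
The last step uses $\ip v\eps^2\le(\int\psi)^2<\int\psi^2$.

\begin{proof}[Proof of Lemma \ref{lem:red}]
The functions $t^{\alpha\wedge1}$ on $[0,1]$ and $|t|^{\alpha\wedge2}$ on $[-1,1]$ are in $C^\alpha$. Rescaling gives $\|u\|_{C^\alpha}\le Cc_0$ and $\|u\|_\infty\le Cc_0a$. Moreover, $\|\ip{V-v}{\eps}\|_{C^\beta}\le C/a$. So the laws \eqref{eq:prior} belong to $\cP$ for small $c_0$.

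A Poisson process with intensity $2np$ has at least $n$ points with probability $1-o(1)$, and $n$ randomly chosen points are then i.i.d. By Lemma \ref{lem:known}(a), its squared Hellinger distance from the Poisson model is at most $Cn\ip v\eps^2\int u^2$. The mean over $\eps$ is at most $Cna^{2+\sigma+\zeta}$. Up to logarithmic factors, this is at most $M^{-\zeta/4}$ if $\zeta\le2m$. If $\zeta>2m$, it is at most $a_*^2$ up to such factors, by Lemma \ref{lem:scales}. In both cases it tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pos}]
The Poisson likelihood factors over the cells. Given the data and all seeds of the generator, the signs are therefore independent, with means
\[
\ov\eps_k=\tanh\Big(\sum_i\operatorname{artanh}\big(u(X_i)\psi_k(Y_i)\big)-2n\iint u\psi_k\Big).
\]
Thus $\ip{\ov Z-v}{\eps-\ov\eps}=O_P(\|\ov Z-v\|)$. By (P1) and \eqref{eq:shift}, on $E$,
\begin{equation}\label{eq:need}
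\ip{\ov Z-v}{\ov\eps}\ge c\,u(0)-O_P(M^{-1/2}).
\end{equation}
Here $M^{-1/2}=o(u(0))$. We show that, on $E$, the left side is at most $o_P(u(0))$. This forces $\Pr(E)\to0$.

\medskip\noindent\textbf{The case $\zeta\le2m$.}
Let $f_\pm$ be the densities of the data in cell $k$ when $\eps_k=\pm1$. By Lemma \ref{lem:known}(a),
\[
\E\ov\eps_k^2=\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\mathrm{Hel}^2(f_+,f_-)\le Cn\iint u^2\psi_k^2 .
\]
So $\E\|\ov\eps\|^2\le Cna^{2+\sigma}$. By (P2), the left side of \eqref{eq:need} is $O_P(a\tau\sqrt{na^\sigma})$ on $E$. In this case $u(0)=c_0a$, $a=\omega_1M^{-1/2}$ and $e(r)=1+\sigma/2+\min\{r,\zeta/4\}$. Hence $\tau^2na^\sigma\le C\omega_1^{\sigma+\zeta/2}/\omega\to0$, as required.

\medskip\noindent\textbf{The case $\zeta>2m$.}
Now $\zeta>4r$, so $n=n_*/\omega$. Lemma \ref{lem:scales} gives $K/M^m\to\infty$. Since $m\le2$, both $\tau$ and $\|v\|$ are $O(M^{-m/2})$. Put
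\[
S_k=\sum_iu_+(X_i)\psi_k(Y_i),\qquad\xi_k=S_k-\E[S_k\mid\eps].
\]
The intensity is at most $4n$, so $\E[S_k\mid\eps]\le4n\int|u|/K$ and $\E\|\xi\|^2\le4n\int u_+^2$. We have $\tanh z\le z_+$ for all $z$, and $\operatorname{artanh}z\le2z_+$ for $|z|\le1/2$. Therefore
\[
\ov\eps_k\le2S_k+\frac{2n}K\int|u|\le2\xi_k+Cna^{1+\sigma+\zeta}.
\]
This one-sided bound suffices because \emph{the entries of $\ov Z$ are nonnegative} and sum to at most one. It gives
\[
\ip{\ov Z-v}{\ov\eps}\le2\ip{\ov Z-v}\xi+2\ip v\xi-\ip v{\ov\eps}+Cna^{1+\sigma+\zeta}.
\]
By (P2) and \eqref{eq:u}, the first two terms are $O_P\big(u(0)\sqrt{M^{-m}na^\sigma\rho^\theta}\big)$ on $E$, and $M^{-m}na^\sigma\rho^\theta=\omega_1^\sigma/\omega\to0$. The third is $O_P(M^{-1/2})$, because $\E\ip v{\ov\eps}^2\le\E\ip v\eps^2\le1/K$. The last is $o(u(0))$, because $na^{\sigma+\zeta}/\rho=\omega_1^{\sigma+\zeta}/\omega\to0$.
\end{proof}

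\begin{proof}[Proof of Lemma \ref{lem:calls}]
\textbf{Collision statistics.}
Let $\Xi_1,\ldots,\Xi_R$ be bounded i.i.d.\ Euclidean vectors, with $R\ge2$. Put
\[
t=\|\E\Xi_1\|,\qquad s=\|\E\Xi_1\Xi_1^\top\|_F=\big(\E\ip{\Xi_1}{\Xi_2}^2\big)^{1/2},\qquad
U_j=\frac1{R(R-1)}\sum_{b\ne b'}\ip{\Xi_b}{\Xi_{b'}}^j .
\]
After centering the vectors, $U_1-t^2$ is the sum of a linear term with variance at most $4st^2/R$ and a degenerate term with variance at most $4s^2/R^2$. Uniformly over the law of $\Xi_1$, it follows that
\begin{equation}\label{eq:U1}
|U_1-t^2|\le t^2/2+O_P(s/R).
\end{equation}
Suppose that $\|\Xi_1\|^2\le A/B$, and apply \eqref{eq:U1} to the vectors $\Xi_b\otimes\Xi_b$. Their mean has norm $s$, and $(\E\ip{\Xi_1}{\Xi_2}^4)^{1/2}\le As/B$. For fixed $A$ we get $s^2\le2U_2+O_P(s/M)$, and so
\begin{equation}\label{eq:U2}
s^2\le4U_2+O_P(M^{-2}).
\end{equation}

\medskip\noindent\textbf{The sets $E_A$.}
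Let $Z_b$ be the average of $V$ over the $b$th batch, and compute $U_1,U_2$ from the vectors $Z_b-v$. Define $E_A$ by the five inequalities
\begin{gather*}
\max_b\|Z_b-v\|^2\le\frac AB,\qquad U_2\le\frac A{B^2K},\qquad|U_1|\le\frac A{M\sqrt K},\\
\|\ov Z-v\|^2\le\frac AM,\qquad\ip{\ov Z-P_0V}\eps^2\le\frac AM .
\end{gather*}
Consider a real sample from $P_0^{\otimes M}$. The matrix $P_0(VV^\top)$ is diagonal with entries at most $L/K$. By \eqref{eq:shift}, $t^2=o(M^{-1}K^{-1/2})$ and $s\le C/(B\sqrt K)$. Since $\E U_2=s^2$, Markov's inequality and \eqref{eq:U1} control the second and third conditions. Second moments control the last two.

If $r=1$, then $B$ is bounded and the first condition always holds for large $A$. If $r<1$, both $B$ and $K$ are at least $M^c$. Lemma \ref{lem:known}(b) with $x=2\log M$ and a union bound then give $\max_b\|Z_b-v\|^2\le16/B$ with probability $1-o(1)$. This proves the claim about $P_0^{\otimes M}(E_A)$.

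\medskip\noindent\textbf{Generated samples.}
Property (P1) holds on $E_A$ by definition. Condition on $\eps$, the data and the training seed. The vectors
\[
\Xi_b=(Z_b-v)\,\mathbf 1\{\|Z_b-v\|^2\le A/B\}
\]
are then i.i.d., and on $E_A$ they equal $Z_b-v$. Let $s,t$ refer to their conditional law. On $E_A$, \eqref{eq:U2} gives $s=O_P(B^{-1}K^{-1/2}+M^{-1})$, that is, $s/R=O_P(\tau^2)$. Then \eqref{eq:U1} gives $t^2=O_P(\tau^2)$ on $E_A$. The vector $\xi$ is fixed under the conditioning, so
\[
\E\Big\langle\frac1R\sum_b\Xi_b,\ \xi\Big\rangle^2\le\Big(t^2+\frac sR\Big)\|\xi\|^2 .
\]
Markov's inequality now gives (P2) on $E_A$.
\end{proof}

\section{Proof of Main Results}\label{app:main}
\begin{proof}[Proof of Lemma \ref{lem:scales}]
Since $(\zeta/2-m)_+/(1+\theta+\zeta)<1/2$, we have $a_*\le M^{-c}$. Also $n_*=M^{m+\sigma/2}\rho_*^{\sigma-\theta}$, which equals $M^{e(r)}$ when $\zeta\ge4r$.

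If $\zeta\le2m$, then $\rho_*=1$ and $n_*a_*^{\sigma+\zeta}=M^{m-\zeta/2}\ge1$. Moreover, $n_*a_*^{(2+\sigma+\zeta)/2}=M^{m-1/2-\zeta/4+\sigma/4}\ge M^{\sigma/4}=a_*^{-\sigma/2}$.

If $\zeta>2m$, then $M^ma_*^\zeta=M^{m-\zeta/2}\rho_*^{-\zeta}=\rho_*^{1+\theta}$, which gives $n_*a_*^{\sigma+\zeta}=\rho_*$. Substituting $M=(a_*\rho_*)^{-2}$ gives $\rho_*=a_*^{(\zeta-2m)/(1+\theta+2m)}\ge a_*^{(\zeta-2)/2}$. Hence $n_*a_*^{(2+\sigma+\zeta)/2}=\rho_*a_*^{(2-\sigma-\zeta)/2}\ge a_*^{-\sigma/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Let $\omega=n/M^{e(r)}\to\infty$. By discarding data, assume $\omega\le\log M$.

If $\zeta<4r$, then $e(r)=1+\sigma/2+\zeta/4$. Take $a=M^{-1/2}\omega^{-1/(2\sigma+2\zeta)}$. Then $Ma^2\to0$, $Ma^{-\zeta/2}/(na^\sigma)\le\omega^{-1/2}$ and $na^{\sigma+\zeta}\ge M^{1-\zeta/4}$. Since $\zeta<4$, Theorem \ref{th:smooth} applies. Each call returns $B$ independent draws.

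If $\zeta\ge4r$, take $a=a_*$ and $\rho=\rho_*\omega^{-1/(2\theta)}$. Then $N\asymp\sqrt\omega\,M^m$, and Lemma \ref{lem:scales} verifies the hypotheses of Theorem \ref{th:thin}. Furthermore,
\[
M\rho^2a^2=\omega^{-1/\theta}\to0,\qquad\frac{M\rho^2}{na^\sigma}\le\frac MN\to0 .
\]
The bound in Theorem \ref{th:thin} is therefore $o(1)$ whenever $|I|=O(M)$.

Realize the calls by drawing blocks uniformly with replacement and skipping the unusable ones. Fix an integer $A\ge4$. The first $AR$ draws are distinct except with probability $O(A^2R^2B/N)=o(1)$. They are independent of the $\wt W_i$, so we may condition on them and apply Theorem \ref{th:thin} to their $2AM$ entries. Under the product law in that theorem, the blocks are independently usable with probability at least $1/2$, and given the acceptance pattern the accepted values are i.i.d.\ from $P_0$. By Chebyshev's inequality, fewer than $R$ of these blocks are usable with probability at most $C/A$. The distance of the output from $P_0^{\otimes M}$ is thus at most $C/A+o(1)$. Let $A\to\infty$.
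\end{proof}

\begin{proof}[Proof of Theorem \ref{th:student}]
(i) Choose $M'$ with $M'/M\to\infty$ and $n/(M')^{e(0)}\to\infty$. During training, produce $M'$ responses by Theorem \ref{th:main}(i) with $R=1$. Answer each call by a draw from their empirical measure. At a cost $o(1)$, we may assume that these $M'$ responses are i.i.d.\ from $P_0$. Their empirical mean of $\varphi$ is $P_0\varphi+o_P(M^{-1/2})$, and their empirical covariance is within $o_P(1)$ of the true one. The conditional Lindeberg theorem, the conditional law of large numbers for $\wh S_\varphi^2$ and Slutsky's lemma give the claim. For $\varphi(y)=y$, the covariance is at least $\mathbf I_q/(12L)$.

(ii) Use the construction of Section \ref{sec:low} with $r=0$, and work in the Poisson model. Let $\vartheta_1,\ldots,\vartheta_K$ be independent and uniform on $[-1,1]$, independent of everything else. Put $\varphi=\frac12\ip V{\eps+\vartheta}$ and $z=\ov Z-P_0V$. The event in the theorem is
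\[
E=\big\{|\ip z\eps+\ip z\vartheta|\le2AM^{-1/2}\big\}.
\]
Given $\eps$ and $z\neq0$, the variable $\ip z\vartheta$ is log-concave with variance $\|z\|^2/3$. By Lemma \ref{lem:known}(c),
\[
\Pr\big(E,\ \|z\|>A'M^{-1/2}\big)\le4\sqrt3\,A/A' .
\]
So $\|z\|=O_P(M^{-1/2})$ on $E$. As $\ip z\vartheta=O_P(\|z\|)$, we also have $\ip z\eps=O_P(M^{-1/2})$ on $E$. Together with \eqref{eq:shift}, this gives (P1). Property (P2) follows from the Cauchy--Schwarz inequality, since $\tau\ge M^{-1/2}$. Lemmas \ref{lem:pos} and \ref{lem:red} give $\Pr(E)\to0$ in the original model.

Finally,
\[
\mathrm{Var}_{P_0}\varphi\ge\frac1L\Big(\int\psi^2-\Big(\int\psi\Big)^2\Big)\frac{\|\eps+\vartheta\|^2}{4K},
\]
and the last factor tends to $1/3$ in probability. We can therefore fix values of $(\eps,\vartheta)$ for which the variance is at least $c$ and the conditional probability of $E$ tends to zero.
\end{proof}

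\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
If $r=0$, the event in Theorem \ref{th:student}(ii) has probability at least $1-A^{-2}$ for a real sample and $o(1)$ for the generated one. Let $A\to\infty$.

If $r>0$, Lemmas \ref{lem:red}--\ref{lem:calls} show that the output lies in $E_A$ with probability $o(1)$, on average over $\eps$. The worst-case total variation distance is therefore at least $\min_\eps P_0^{\otimes M}(E_A)-o(1)$. Letting $A\to\infty$ completes the proof.
\end{proof}

\end{document}
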